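# A Short Self-Contained Proof of Proper Karush-Kuhn-Tucker Conditions at Borwein-Properly Efficient Points

Claude

*Autonomous unpublished manuscript*

**Abstract** Burachik and Rizvi proved that, for a smooth multiobjective problem with inequality constraints, every Borwein-properly efficient point satisfying the generalized Abadie regularity condition admits Karush-Kuhn-Tucker multipliers that are positive for all the objectives. We give a short proof of this theorem from the definitions. The multipliers are obtained as the limits of the terms of a sum of exponentials along a minimizing sequence. No theorem of the alternative or separation theorem is invoked, and no induction is needed.

**Keywords** Multiobjective optimization, Borwein-properly efficient solutions, Regularity conditions, Proper Karush-Kuhn-Tucker conditions, Elementary proofs.

**AMS subject classification.** 90C29, 90C46

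## 1 Introduction

In a *multiobjective optimization problem*, several functions are to be minimized over one feasible set. A feasible point is *efficient* when no objective can be improved without worsening another. Kuhn and Tucker [1], Geoffrion [2] and Borwein [3] proposed notions of *proper efficiency*, which exclude efficient points with degenerate trade-offs. Geoffrion's notion implies Borwein's.

An objective whose multiplier is zero drops out of the first-order optimality conditions. One therefore looks for *proper Karush-Kuhn-Tucker* (PKKT) conditions, in which every objective has a positive multiplier. Maeda [4] derived them at efficient points under a Guignard-type assumption. Burachik and Rizvi derived them under their *generalized Abadie regularity condition* (GARC), first at Geoffrion-properly efficient points [5] and then at Borwein-properly efficient points [6, Theorems 3.1 and 3.2]. Jiménez and Novo [7] had earlier compared local Borwein-type notions with that of Kuhn and Tucker. Second-order and nonsmooth extensions are due to Feng and Li [8] and to Chen et al. [9].

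The proof in [6] has two stages. The first shows that a system of linear inequalities is inconsistent, using two auxiliary limit lemmas, a pigeonhole argument on index sets and a perturbation of the objective values. The second quotes Tucker's theorem of the alternative [10, 11]. The first stage can be reduced to the standard fact that a derivative maps tangent directions to tangent directions, and we claim no novelty for this (compare [9, Lemma 3.1 and Theorem 3.1]). That reduction, followed by Tucker's theorem, is the simplest earlier route known to us. It leaves the real work in the quoted result, because the theorem of [6] contains Farkas' lemma as a special case (Remark 3.1).

Our aim is a proof in which this work is short as well. Let $a_1,\dots,a_N$ be the gradients of the objectives and of the active constraints. We minimize $\sum_k e^{a_k^Tz}$, and the limits of the $N$ terms are the multipliers. Fermat's rule gives the multiplier equation, and one orthogonal projection gives positivity. The result is the full theorem of [6], with differentiability required only at the point under study.

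Sums of exponentials have been used in related ways before. Borwein and Lewis [12, Section 2.2] prove Gordan's theorem with the logarithm of such a sum. Limits of the exponential terms appear in the analysis of boosting by Collins, Schapire and Singer [13]. The division of the terms into those that vanish and those that do not is the decomposition lemma of Mukherjee, Rudin and Schapire [14]. The existence of vectors $w$ and $d$ as in Lemma 2.1 below is Tucker's [10]. Our contribution is the brief direct argument for that lemma and the resulting proof of the PKKT conditions.

Section 2 gives the definitions and the only lemma. Section 3 proves the theorem, compares the proof with earlier ones and gives an example.

## 2 Preliminaries

For $x,y\in\mathbb{R}^n$, the inequalities $x\leqq y$ and $x<y$ are understood coordinatewise. We consider the problem

$$
(\mathrm P)\qquad \min\ f(x):=(f_1(x),\dots,f_\ell(x))\quad\text{subject to}\quad g_j(x)\leqq 0,\ \ j=1,\dots,m,
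$$

where $f_i,g_j:\mathbb{R}^n\to\mathbb{R}$. Let $X$ be the feasible set, fix $\bar x\in X$, and put $I(\bar x):=\{j\mid g_j(\bar x)=0\}$. Throughout, all $f_i$ and $g_j$ are Fréchet differentiable at $\bar x$, and $f'(\bar x)$ is the Jacobian of $f$. Convexity is not assumed.

**Definition 2.1** The *contingent cone* $T(C;\bar y)$ to a set $C$ at $\bar y\in C$ consists of all limits $\lim_{r\to\infty}t_r(y^r-\bar y)$ with $t_r>0$, $y^r\in C$ and $y^r\to\bar y$.

### 2.1 Proper Efficiency

**Definition 2.2** (See [3]) The point $\bar x$ is *efficient* if no $x\in X$ satisfies $f(x)\leqq f(\bar x)$ and $f(x)\neq f(\bar x)$. It is *Borwein-properly efficient* if, in addition,

$$
T\big(f(X)+\mathbb{R}^\ell_+;f(\bar x)\big)\cap(-\mathbb{R}^\ell_+)=\{0\}. \tag{1}
$$

### 2.2 Regularity Conditions

Put $M^i:=\{x\in X\mid f_i(x)\leqq f_i(\bar x)\}$. The *linearizing cone* at $\bar x$, denoted $L(M;\bar x)$ in [6], is

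$$
L:=\{d\in\mathbb{R}^n\mid \nabla f_i(\bar x)^Td\leqq0,\ i=1,\dots,\ell,\ \ \nabla g_j(\bar x)^Td\leqq0,\ j\in I(\bar x)\}.
$$

**Definition 2.3** (See [5]) GARC holds at $\bar x$ if $L\subseteq\bigcap_{i=1}^\ell T(M^i;\bar x)$.

Since $M^1\subseteq X$, GARC implies

$$
L\subseteq T(X;\bar x). \tag{2}
$$

We use only this consequence, which is the first-order regularity condition of [9, Remark 3.1].

### 2.3 A Sum of Exponentials

Let $a_1,\dots,a_N\in\mathbb{R}^n$ and define

$$
\varphi(z):=\sum_{k=1}^N e^{a_k^Tz},\qquad z\in\mathbb{R}^n.
$$

Choose a sequence $\{z^r\}$ with $\varphi(z^r)\to\inf\varphi$. Each term lies between $0$ and $\varphi(z^r)$, so it is bounded. After passing to a subsequence, we may therefore define

$$
w_k:=\lim_{r\to\infty}e^{a_k^Tz^r}\in[0,\infty),\qquad k=1,\dots,N. \tag{3}
$$

**Lemma 2.1** *The numbers (3) have the following properties.*

*(i) $\sum_k w_ka_k=0$.*

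*(ii) There is $d\in\mathbb{R}^n$ such that $a_k^Td=0$ whenever $w_k>0$, and $a_k^Td<0$ whenever $w_k=0$.*

**Proof.** (i) For every $h\in\mathbb{R}^n$,

$$
\sum_k w_ke^{a_k^Th}=\lim_{r\to\infty}\varphi(z^r+h)\ \geqq\ \inf\varphi=\sum_k w_k .
$$

So the left-hand side is minimized at $h=0$, and its gradient there, $\sum_kw_ka_k$, is zero.

(ii) Let $\pi$ be the orthogonal projection onto $\operatorname{span}\{a_j\mid w_j>0\}$, and put $d^r:=z^r-\pi z^r$. Since $\pi$ is symmetric,

$$
a_k^Td^r=a_k^Tz^r-(\pi a_k)^Tz^r .
$$

If $w_k>0$, this is zero because $\pi a_k=a_k$. If $w_k=0$, then $a_k^Tz^r\to-\infty$ by (3). On the other hand, $(\pi a_k)^Tz^r$ converges, because it is a fixed linear combination of the sequences $a_j^Tz^r\to\log w_j$ with $w_j>0$. Hence $a_k^Td^r\to-\infty$. Take $d:=d^r$ with $r$ large. □

## 3 Main Results

### 3.1 Proper Karush-Kuhn-Tucker Conditions

The next two theorems contain Theorems 3.1 and 3.2 of [6], respectively.

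**Theorem 3.1** *Let $\bar x$ be a Borwein-properly efficient point of (P), with $f$ and $g$ differentiable at $\bar x$. Assume that GARC, or merely (2), holds at $\bar x$. Then $f'(\bar x)d=0$ for all $d\in L$. Equivalently, no $d\in\mathbb{R}^n$ solves the system*

$$
\nabla f_i(\bar x)^Td\leqq0\ \text{ for all } i,\qquad \nabla f_{i_0}(\bar x)^Td<0\ \text{ for some } i_0,\qquad \nabla g_j(\bar x)^Td\leqq0\ \text{ for all } j\in I(\bar x).
$$

**Proof.** Let $d\in L$. By (2), there are $x^r\in X$ and $t_r>0$ with $x^r\to\bar x$ and $t_r(x^r-\bar x)\to d$. By differentiability, $f(x^r)\to f(\bar x)$ and

$$
t_r\big(f(x^r)-f(\bar x)\big)=f'(\bar x)\,t_r(x^r-\bar x)+o(1)\,\|t_r(x^r-\bar x)\|\ \longrightarrow\ f'(\bar x)d .
$$

Thus $f'(\bar x)d\in T(f(X)+\mathbb{R}^\ell_+;f(\bar x))$. Also $f'(\bar x)d\leqq0$, because $d\in L$. By (1), $f'(\bar x)d=0$. □

**Theorem 3.2** *Under the hypotheses of Theorem 3.1, there are $u\in\mathbb{R}^\ell$ and $v\in\mathbb{R}^m$ such that*

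$$
\sum_{i=1}^\ell u_i\nabla f_i(\bar x)+\sum_{j=1}^m v_j\nabla g_j(\bar x)=0, \tag{4}
$$

$$
v_jg_j(\bar x)=0,\ \ j=1,\dots,m,\qquad u>0,\qquad v\geqq0. \tag{5}
$$

**Proof.** Let $a_1,\dots,a_N$ list $\nabla f_1(\bar x),\dots,\nabla f_\ell(\bar x)$, followed by the $\nabla g_j(\bar x)$ with $j\in I(\bar x)$. Take the corresponding numbers (3) as multipliers, and put $v_j:=0$ for $j\notin I(\bar x)$. Then $v\geqq0$ and $v_jg_j(\bar x)=0$ for all $j$, and Lemma 2.1(i) is (4).

The vector $d$ of Lemma 2.1(ii) belongs to $L$. By Theorem 3.1, $a_i^Td=0$ for $i=1,\dots,\ell$. Lemma 2.1(ii) then rules out $w_i=0$, so $u_i=w_i>0$. □

This completes the proof of the theorem of [6]. The remaining remarks and the example are not needed for it.

**Remark 3.1** Theorem 3.2 contains Farkas' lemma, already under GARC. Suppose that $c^Tx\geqq0$ whenever $b_j^Tx\leqq0$ for $j=1,\dots,m$. Take $\ell=1$, $f(x)=c^Tx$, $g_j(x)=b_j^Tx$ and $\bar x=0$. Then $f(X)+\mathbb{R}_+=\mathbb{R}_+$, so $\bar x$ is Borwein-properly efficient. GARC holds because $M^1=L$ is a cone. Now (4) and (5) give $-c=\sum_j(v_j/u_1)b_j$ with nonnegative coefficients. Consequently, any proof of Theorem 3.2 must establish or quote a result at least as strong as Farkas' lemma.

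**Remark 3.2** A complete proof along the earlier route consists of Theorem 3.1 and a proof of Tucker's theorem. The usual ways to supply the latter are:

- an induction on the number of vectors, followed by a summation of the solutions obtained for the individual indices [10, 11];
- a reduction to Farkas' lemma, which needs its own induction, or else separation together with the closedness of finitely generated cones [15];
- a reduction to Gordan's theorem, by choosing a solution of maximal support and eliminating variables [16, Section 7].

Lemma 2.1 replaces each of these with a single minimizing sequence, which yields both the multipliers and the direction $d$ that proves their positivity. Its only tools are the Bolzano-Weierstrass theorem, Fermat's rule and orthogonal projection onto a subspace. The construction also shows that regularity is needed in one direction only: Theorem 3.2 remains true if (2) is replaced by the assumption that some $d$ as in Lemma 2.1(ii) lies in $T(X;\bar x)$.

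The following example shows the construction when the infimum of $\varphi$ is not attained.

**Example 3.1** Let $f(x)=(x_1,\ x_2^2-2\arctan x_1)$, $g_1(x)=-x_2$ and $\bar x=(0,0)$. Then

$$
f(X)+\mathbb{R}^2_+=\{y\mid y_2\geqq-2\arctan y_1\}.
$$

This set and its contingent cone at the origin, $\{y\mid 2y_1+y_2\geqq0\}$, both meet $-\mathbb{R}^2_+$ only at $0$. Hence $\bar x$ is Borwein-properly efficient. Moreover, $L=\{0\}\times\mathbb{R}_+\subseteq M^1$, and $(s^2,s)\in M^2$ for small $s>0$, so GARC holds. Here

$$
\varphi(z)=e^{z_1}+e^{-2z_1}+e^{-z_2}.
$$

Along every minimizing sequence, $e^{3z_1}\to2$ and $z_2\to+\infty$. Formula (3) gives $u=(2^{1/3},2^{-2/3})$ and $v_1=0$, which satisfy (4) and (5). In Lemma 2.1(ii) one may take $d=(0,1)$.
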